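# The error exponent of small initialization: Matching upper and lower bounds for overparameterized low-rank matrix reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stöger and Soltanolkotabi proved that overparameterized gradient descent from an initialization of scale $\alpha$ reconstructs a rank-$r_\star$ matrix to accuracy $\alpha^{21/16}$ in $O(\ln(1/\alpha))$ iterations. They assume a restricted isometry constant $\delta\lesssim\kappa^{-4}r_\star^{-1/2}$, where $\kappa$ is the condition number. For $\delta\lesssim r_\star^{-3/2}$ we determine how far the exponent $21/16$ can be raised. (I) If $\kappa^2\ll1/(\delta\sqrt{r_\star})$, the best exponent for each individual ground truth is $2-\Theta(\delta\Lambda)$, where $\Lambda\in[\sqrt{r_\star},r_\star]$ measures the spread of its spectrum. The lower bound uses one fixed operator and holds for Gaussian initialization at every overparameterized width. (II) If $\kappa^2\gg1/(\delta\sqrt{r_\star})$, the worst-case exponent at full width drops to $2-\Theta(\delta r_\star^{3/2})$, and it stays there however large $\kappa$ is. Consequently the condition number can be removed from the isometry assumption, and the optimal assumption without it is $\delta\lesssim r_\star^{-3/2}$.

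## 1 Introduction

A factorized model $UU^T$ with too many columns can still recover a low-rank matrix if gradient descent starts near the origin. The surplus directions begin small, and the true directions are learned before the surplus has time to grow. Whatever has accumulated in the surplus then decays slowly, so it determines the accuracy that can be reached quickly.

Stöger and Soltanolkotabi [1] made this quantitative. Under a restricted isometry property (RIP) with constant $\delta\lesssim\kappa^{-4}r_\star^{-1/2}$, they obtain an error of order $\alpha^{21/16}$ after logarithmically many iterations. With exact observations the exponent would be $2$. This raises the following question.

> *How much of the exponent 2 is really lost to imperfect measurements, and must the loss grow with the condition number?*

We answer it with matching bounds.

> *The loss is linear in $\delta$. It depends only logarithmically on $\kappa$ until $\kappa^2\approx1/(\delta\sqrt{r_\star})$. There it jumps to order $\delta r_\star^{3/2}$, and it grows no further.*

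Two examples account for the two regimes. In the first, each scale of the spectrum pushes the surplus in a different direction. The RIP controls the sum of squares of these pushes, but they do not commute, and their lengths add. In the second, part of the ground truth acts as a clock. The clock carries a signal direction that has already grown down a ladder of small eigenvalues and leaves it in the kernel of the ground truth. Our upper bounds show that no operator does substantially more damage than these two.

## 2 Low-rank recovery by factorized gradient descent

The ground truth is $M_\star=XX^T$, where $X\in\mathbb R^{n\times r_\star}$ has rank $r_\star$ and $n\ge2r_\star+1$. We normalize $\|X\|=1$ and, as in [1], let $\kappa$ be the condition number of $X$. The eigenvalues of $M_\star$ are
$$1=\lambda_1\ge\dots\ge\lambda_{r_\star}=\kappa^{-2}>\lambda_{r_\star+1}=0,$$
with orthonormal eigenvectors $u_i$. Let $\mathcal A$ be a linear map from symmetric matrices to a Euclidean space. Gradient descent on $\frac14\|\mathcal A(\bar U\bar U^T-M_\star)\|^2$ reads
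$$U_{t+1}=\big(I+\mu\,\mathcal A^*\mathcal A(\Delta_t)\big)U_t,\qquad\Delta_t=M_\star-U_tU_t^T,\qquad U_0=\alpha U\in\mathbb R^{n\times r}.$$

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Throughout, the step size is a fixed number with
$$0<\mu\le c\,\kappa^{-2}r_\star^{-1}.$$
We write $\ell=\ln(1/\alpha)$ and take $\alpha$ sufficiently small. The notation $O(\cdot),o(\cdot)$ refers to $\alpha\to0$ with the other parameters fixed.

## 3 Main results

We need two definitions.

**Definition 3.1 (RIP).** The operator $\mathcal A$ is $\delta$-RIP if $(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_F^2$ for all symmetric $Z$ of rank at most $2r_\star+1$. It is a $\delta$-isometry if this holds for all symmetric $Z$.

**Definition 3.2 (spread).** Let $k_s$ be the number of eigenvalues of $M_\star$ in the shell $(2^{-s-1},2^{-s}]$. The spread of $X$ is $\Lambda=\sum_{s\ge0}\sqrt{k_s}$.

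We always have $\sqrt{r_\star}\le\Lambda\le r_\star$. A flat spectrum attains the first bound, and $\lambda_i=2^{1-i}$ attains the second.

### 3.1 Moderate condition numbers

**Theorem 3.3.** *Fix any $X$ and let $0<\delta\le c\,r_\star^{-1/2}\min\{\kappa^{-2},r_\star^{-1}\}$. Let $U$ be any matrix of rank $n$, or a matrix with $r>r_\star$ columns and i.i.d. centered Gaussian entries. In the Gaussian case the following statements hold almost surely.*

1. *For every $\delta$-RIP operator there is $\hat t\lesssim\kappa^2\ell/\mu$ with*
$$\|\Delta_{\hat t}\|_F\le\alpha^{2-C\delta\Lambda-o(1)}.$$
2. *There is a $\delta$-isometry, depending only on $\delta$ and the eigenvectors of $M_\star$, for which*
$$\|\Delta_t\|_F\ge\alpha^{2-c\delta\Lambda+o(1)}\qquad\text{for all }t\le\alpha^{-1/8}.$$

**Interpretation:** Every occupied shell costs an amount of order $\delta\sqrt{k_s}$ in the exponent. Empty shells cost nothing, so the relevant parameter is the spread and not the condition number.

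### 3.2 Arbitrary condition numbers

The isometry assumption in the next result involves neither $\kappa$ nor $\alpha$.

**Theorem 3.4.** *Let $\mathcal A$ be $\delta$-RIP with $\delta\le c\,r_\star^{-3/2}$, and let $U$ have rank $n$. Then there is $\hat t\lesssim\kappa^2\ell/\mu$ with*
$$\|\Delta_{\hat t}\|_F\le\alpha^{2-C\delta r_\star^{3/2}-o(1)}.$$

The power $3/2$ is optimal, both in the assumption and in the conclusion.

**Theorem 3.5.** *Let $r_\star\ge C$, $\gamma\in(0,1)$ and $\kappa^2\ge r_\star/\gamma$. For every sufficiently small $\alpha$ there are a ground truth with parameters $n,r_\star,\kappa$ and a $(C\gamma r_\star^{-3/2})$-isometry such that, whenever $UU^T=I$,*
$$\|\Delta_t\|_F\ge\alpha^{2-2\gamma+o(1)}\qquad\text{for all }t\le\ell^{3/2}.$$

This is the orthonormal initialization of [1, Theorem 3.5]. For fixed $\alpha$, the errors up to time $\ell^{3/2}$ depend continuously on $UU^T$. The bound therefore also holds for Gaussian entries of variance $1/r$, with probability tending to one as $r\to\infty$.

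### 3.3 The worst-case exponent

For orthonormal $U$, define
$$p=\liminf_{\alpha\to0}\ \inf_{X,\mathcal A}\ \frac{\ln\min_{t\le\ell^{3/2}}\|\Delta_t\|_F}{\ln\alpha}.$$
The infimum runs over ground truths with parameters $n,r_\star,\kappa$ and over $\delta$-RIP operators. The budget $\ell^{3/2}$ covers every iteration count of order $\ln(1/\alpha)$.

**Corollary 3.6.** *For $r_\star\ge C$ and $0<\delta\le c\,r_\star^{-3/2}$,*
$$2-p\asymp\begin{cases}\delta\sqrt{r_\star\min\{r_\star,\ln(2\kappa)\}}&\text{if }\kappa^2\le c/(\delta\sqrt{r_\star}),\\[2pt]\delta\,r_\star^{3/2}&\text{if }\kappa^2\ge C/(\delta\sqrt{r_\star}).\end{cases}$$
*If instead $\delta\ge Cr_\star^{-3/2}$ and $\kappa^2\ge2r_\star$, then $p=0$.*

**Scope:** These results are asymptotic, and how small $\alpha$ must be depends on $\kappa$. The instance in Theorem 3.5 depends on $\alpha$ and $\mu$, whereas the one in Theorem 3.3 does not. Up to constants, Theorem 3.3 covers the isometry range of [1] when $r_\star\le\kappa^4$, and its step-size range when $r_\star\le\kappa^2$.

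## 4 Related work

**Guarantees from small initialization:** Li, Ma and Zhang [2] treated full width and orthonormal initialization. Stöger and Soltanolkotabi [1] allowed every width and arbitrarily small $\alpha$. The best previous exponent we know of is due to Wind [3], for the asymmetric model. In our normalization, his general theorem gives $2-O(\kappa^2r_\star^{1/4}\delta^{1/2})$ when $\delta\lesssim\kappa^{-4}r_\star^{-1/2}$. Jin et al. [4] proved that the eigenvalues are learned in decreasing order, under an isometry condition depending on the smallest spectral gap. Xu et al. [5] accelerated the method by preconditioning. In all these results the admissible $\delta$ tends to zero as $\kappa\to\infty$.

**Lower bounds:** Xiong, Ding and Du [6] proved that the surplus decays only polynomially in $t$. Our lower bounds concern how large the measurements can make it before this decay begins. Zhang, Sojoudi and Lavaei [7] found sharp RIP thresholds for spurious local minima. Our operators are near-isometries at every rank, and the obstruction lies in the trajectory.

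**Borrowed ideas:** Lemmas 6.1 and 6.2 adapt standard estimates; compare [1, Lemmas 7.3 and 9.4]. Adaptive signal subspaces appear in [2], and [3] treats discretization as a perturbation. Lemma 6.3 is a discrete form of the classical linearization of Riccati equations, used for example in [8]. Invariant cones are standard in hyperbolic dynamics. The ladder example uses the sign change of an eigenvector around a degeneracy [9] and the Poincaré–Miranda theorem [10].

## 5 Overview and key ideas of the proof

### 5.1 A linear system behind the iterates

The analysis in [1] compares the first iterations with a power method. We attach to the *whole* trajectory a linear system $v_{t+1}=B_tv_t$, where $B_t\approx I+\mu(M_\star+E_t)$ and $E_t$ is the measurement error. An exact identity links it to $U_t$. The size of the surplus is governed by the growth of those solutions that *end* in $\ker M_\star$.

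### 5.2 The upper bounds

Shell $s$ is learned by time $\mu t\approx2^s\ell$. Integrating $\|E_t\|$ along this schedule gives $\delta\Lambda\ell$. A solution can gain more than this only by spending time near a positive eigenvalue and then descending to the kernel. It cannot descend across a spectral gap much larger than $\|E_t\|$. Each of the $r_\star$ gaps therefore contributes at most about $\delta\sqrt{r_\star}\,\ell$.

### 5.3 The ladder

To descend one rung, we move a $2\times2$ block of $M_\star+E_t$ slowly around a loop. If the loop is trivial, the top eigenvector returns to itself. If it encloses a degeneracy, the eigenvector changes sign. For an intermediate loop, the solution arrives exactly on the lower rung.

A time-independent operator must generate these loops from the iterates themselves. It reads them off about $r_\star$ slowly turning rank-one blocks, and this gains a factor $\sqrt{r_\star}$.

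## 6 Preliminaries

### 6.1 Notation

Set
$$M_t=U_tU_t^T,\qquad G_t=\mathcal A^*\mathcal A(\Delta_t),\qquad E_t=G_t-\Delta_t,\qquad H_t=M_\star+E_t=G_t+M_t,$$
$$\phi_t=\|\mathcal A(\Delta_t)\|,\qquad\Gamma_t=\|G_tU_t\|_F,\qquad\omega_t=\sum_{i>r_\star}\lambda_i(M_t).$$
Step $t$ is *regular* if $\|U_t\|\le3$, $\|E_t\|\le1$ and $\omega_t\le10$. Define also
$$B_t=(I+\mu G_t)(I+2\mu M_t)^{1/2},\qquad q_t(v)=\inf\{\|\xi\|^2:U_t\xi=v\}\in[0,\infty].$$
An *orbit* is a sequence with $v_{t+1}=B_tv_t$.

### 6.2 Basic estimates

In this subsection $\mathcal A$ is $\delta$-RIP with $\delta\le1/20$. The proofs are in Appendix A.

**Lemma 6.1.** *We have $\phi_t+\omega_t\asymp\|\Delta_t\|_F+\omega_t$. For every orthogonal projector $P$ of rank at most $r_\star$, both $\|E_t\|$ and $\|E_tP\|_F$ are at most $3\delta(\|\Delta_t\|_F+\omega_t)$.*

**Lemma 6.2.** *If step $t$ is regular, then $\|U_{t+1}\|\le3$ and $\phi_{t+1}^2\le\phi_t^2-2\mu\Gamma_t^2$. If all steps before $T$ are regular, then*
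$$\sum_{t<T}\mu\Gamma_t\le\phi_0\sqrt{\mu T}.\tag{1}$$

The next lemma connects orbits with the iterates.

**Lemma 6.3.** *At a regular step, $B_t$ is invertible and every orbit satisfies*
$$q_{t+1}(v_{t+1})=q_t(v_t)+2\mu\|v_t\|^2.\tag{2}$$
*There are matrices $\Xi,\Xi'$ of norm at most $2$ with*
$$B_t=I+\mu H_t+\mu^2(G_tM_t\Xi+H_tM_t\Xi').\tag{3}$$
*In particular, every orthogonal projector $Q$ satisfies*
$$\|Q(B_t-I)\|\le C\mu(\|QH_t\|+\Gamma_t).\tag{4}$$
*If $\mathcal A$ is a $\delta$-isometry and all steps before $T$ are regular, then*
$$\min_{t\le T}\|\Delta_t\|_F\ge\frac{\|v\|^2}{2q_T(v)}\qquad\text{for }0\ne v\in\ker M_\star.\tag{5}$$

For an orthogonal splitting $V_+\oplus V_-$, write $v=v_++v_-$ and set
$$\mathcal C^+=\{\|v_-\|\le\tfrac12\|v_+\|\},\qquad\mathcal C^-=\{\|v_+\|\le\tfrac12\|v_-\|\}.$$

**Lemma 6.4.** *Let $B=I+\mu(D+R)$, where $D$ is symmetric, preserves $V_\pm$, and satisfies $\mu\|D\|\le1/4$ and*
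$$\lambda_{\min}(D|_{V_+})-\lambda_{\max}(D|_{V_-})\ge5\|R\|.$$
*Then $B\mathcal C^+\subset\mathcal C^+$ and $B^{-1}\mathcal C^-\subset\mathcal C^-$. For any product of such matrices, the compression to $V_+$ has positive determinant.*

We write $\mathcal C_j^\pm$ for the cones belonging to $V_+=V_j:=\operatorname{span}(u_1,\dots,u_j)$.

## 7 Analysis of the dyadic stages

Once the top $j$ directions have been learned, the gradient controls the loss up to the remaining eigenvalues. This is the content of the next lemma, also proved in Appendix A.

**Lemma 7.1.** *Let $\mathcal A$ be $\delta$-RIP with $\delta\le1/20$, and let $\omega_t<\kappa^{-2}/400$. Suppose that $q_t(v)\le4\kappa^2\|v\|^2$ on a $j$-dimensional subspace contained in $\mathcal C_j^+$, where $j\le r_\star$. Then*
$$\phi_t\le C_0\Big(\kappa\Gamma_t+\big(\textstyle\sum_{i>j}\lambda_i^2\big)^{1/2}+\omega_t\Big)$$
*for an absolute constant $C_0\ge1$.*

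We can now prove the main result of this section.

**Theorem 7.2.** *Let $\mathcal A$ be $\delta$-RIP with $\delta\le cr_\star^{-3/2}$. Put $\theta=\delta\Lambda$ if*
$$\delta\le c\kappa^{-2}r_\star^{-1/2},\tag{6}$$
*and $\theta=\delta r_\star^{3/2}$ otherwise. Suppose that $\|U_0\|\le A\alpha$ and that $q_0(v)\le A\alpha^{-2}\|v\|^2$ on a subspace $\mathcal W$, where either*

*(i) $\mathcal W=\mathbb R^n$, or*

*(ii) condition (6) holds and $\mathcal W\subset\mathcal C^+_{r_\star}$ has dimension $r_\star$.*

*Then $\|\Delta_{\hat t}\|_F\le\alpha^{2-C\theta-o(1)}\le\alpha$ for some $\hat t\lesssim\kappa^2\ell/\mu$. All earlier steps are regular, with $\|E_t\|\le C\delta\sqrt{r_\star}$ and $\sum_{t<\hat t}\mu\|E_t\|\le\ell/20$. The term $o(1)$ and the required smallness of $\alpha$ depend only on $n,\kappa,A$.*

*Proof.* Let $\bar s=\lfloor\log_2\kappa^2\rfloor$ be the index of the last occupied shell, and let $h_s=(\sum_{\lambda_i\le2^{-s}}\lambda_i^2)^{1/2}$. Then $h_{\bar s+1}=0$, and
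$$\kappa^{-2}\le h_s\le2^{-s}\sqrt{r_\star}\quad(s\le\bar s),\qquad\sum_s2^sh_s\le\sum_s\sum_{s'\ge s}2^{s-s'}\sqrt{k_{s'}}\le2\Lambda.\tag{7}$$
Stage $s\in\{0,\dots,\bar s\}$ consists of the steps $T_s\le t<T_{s+1}$, where $T_0=0$ and $T_{s+1}-T_s=N_s:=\lceil C_12^s\ell/\mu\rceil$. Here $C_1$ is a large absolute constant, and $c$ is chosen after it. Set $\hat t=T_{\bar s+1}$.

We prove by induction on $t$ that, in stage $s$,
$$\|U_t\|\le3,\qquad\omega_t\le\alpha,\qquad\phi_t\le4C_0h_s.\tag{8}$$
This holds at $t=0$. Whenever (8) holds, Lemma 6.1 gives $\|E_t\|\le\eta_s:=C_2\delta h_s$, so the step is regular. By (3) and (7), the matrix $R_t=(B_t-I)/\mu-M_\star$ then satisfies
$$\|R_t\|\le\eta_s+C_2\mu\le\frac{2^{-s}}{100r_\star},\qquad\text{and}\qquad\sum_sN_s\mu(\eta_s+C_2\mu)\le\frac\ell{20}.\tag{9}$$
Assume (8) at all times before $t\le\hat t$. By Lemma 6.2, it remains to bound $\omega_t$ and, when $t=T_{s+1}$, to improve the bound on $\phi_t$.

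**The surplus.** Let $d_i=\lambda_i-\lambda_{i+1}$, and let $i_s$ be the largest $i\le r_\star$ with $d_i\ge10\eta_s$. It exists because some gap is at least $1/r_\star$, and it is nondecreasing in $s$. We also have $d_{i_s}\ge\kappa^{-2}$: either $i_s=r_\star$, or $10\eta_s>d_{r_\star}=\kappa^{-2}$. Since $\kappa^{-2}\ge10C_2\mu$, Lemma 6.4 applies to $V_{i_s}$ throughout stage $s$.

Consider an orbit with $v_t\in\ker M_\star$. Because $\mathcal C^-_{i'}\subset\mathcal C^-_i$ for $i\le i'$, backward induction places it in $\mathcal C^-_{i_s}$ during stage $s$. Apply (4) with $Q$ the projector onto $V_{i_s}^\perp$. At a step $t'$ of that stage, $\|Qv_{t'}\|$ grows by a factor of at most $1+C\mu(\lambda_{i_s+1}+\eta_s+\Gamma_{t'})$. Using (1),
$$\|v_t\|\le2^{\bar s+1}\exp\Big(C\ell\sum_s2^s(\lambda_{i_s+1}+\eta_s)+O(\sqrt\ell)\Big)\|v_0\|.$$
By (7), $\sum_s2^s\eta_s\lesssim\delta\Lambda$. Under (6) we have $i_s=r_\star$, so every $\lambda_{i_s+1}$ vanishes. In general, $\lambda_{i_s+1}$ is a sum of gaps smaller than $10\eta_s$, and hence
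$$\sum_s2^s\lambda_{i_s+1}\le\sum_{i:\,d_i>0}d_i\sum_{s:\ 2^sd_i<10C_2\delta\sqrt{r_\star}}2^s\le20C_2\,\delta r_\star^{3/2}.$$
Thus $\|v_t\|\le\alpha^{-C\theta-o(1)}\|v_0\|$.

If $\lambda_{r_\star+1}(M_t)>0$, choose a nonzero $v_t\in\ker M_\star$ in the span of the top $r_\star+1$ eigenvectors of $M_t$. By (2),
$$\frac{\|v_t\|^2}{\lambda_{r_\star+1}(M_t)}\ge q_t(v_t)\ge q_0(v_0)\ge\frac{\|v_0\|^2}{A^2\alpha^2}.$$
It follows that $\omega_t\le\bar\omega:=\alpha^{2-C\theta-o(1)}\le\alpha$.

**The signal.** Now let $t=T_{s+1}$. The $r_\star$ intervals $[\lambda_{j+1},\lambda_j]$ cover $[0,1]$. One of them meets $[2^{-s-2},2^{-s-1}]$ in a set of length at least $2^{-s-2}/r_\star$. For this $j$,
$$\lambda_j\ge2^{-s-2},\qquad\lambda_{j+1}\le2^{-s-1},$$
and by (9), Lemma 6.4 applies to $V_j$ during stage $s$.

Since $\|B_{t'}^{-1}\|\le e^{2\mu\|R_{t'}\|}$, (9) shows that no orbit shrinks by more than a factor $\alpha^{1/10}$ between two times. By (2), orbits starting in $\mathcal W$ therefore satisfy $q_{T_s}(v_{T_s})\le\alpha^{-3}\|v_{T_s}\|^2$.

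Among these orbits there is a $j$-dimensional family with $v_{T_s}\in\mathcal C_j^+$. In case (i), take $v_{T_s}\in V_j$. In case (ii), all orbits from $\mathcal W$ stay in $\mathcal C^+_{r_\star}$ by Lemma 6.4, and we take those whose projection onto $V_{r_\star}$ at time $T_s$ lies in $V_j$.

This family stays in $\mathcal C_j^+$ during stage $s$, and its $V_j$-component grows by a factor of at least $1+\mu\lambda_j/2$ per step. Summing the geometric series in (2) gives
$$q_{t'}(v_{t'})\le\Big(\alpha^{-3}(1+\mu\lambda_j/2)^{-2(t'-T_s)}+\frac3{\lambda_j}\Big)\|v_{t'}\|^2.$$
For $C_1$ large, the bracket is at most $4\kappa^2$ in the second half of the stage. There Lemmas 7.1 and 6.2 give, at each step, either
$$\phi_{t'}\le2C_0(h_{s+1}+\bar\omega)\qquad\text{or}\qquad\phi_{t'+1}^2\le\Big(1-\frac{\mu}{2C_0^2\kappa^2}\Big)\phi_{t'}^2.$$
Since $\phi$ is nonincreasing,
$$\phi_{T_{s+1}}\le\max\Big\{2C_0(h_{s+1}+\bar\omega),\ \phi_0\,\alpha^{C_12^s/(10C_0^2\kappa^2)}\Big\}.$$
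For $s<\bar s$ this is at most $4C_0h_{s+1}$, which closes the induction. For $s=\bar s$ we have $2^s>\kappa^2/2$, so $\phi_{\hat t}\le2C_0\bar\omega+\phi_0\alpha^2$ for $C_1$ large. Lemma 6.1 then gives the error bound. ∎

## 8 Analysis of the ladder example

### 8.1 Construction

Assume the hypotheses of Theorem 3.5, and let $M_0=\alpha^2I$. Let $K$ be the largest power of two with $10K\le r_\star$, and let $(\mathsf h_{jk})$ be a $K\times K$ Hadamard matrix with entries $\pm1$. Set
$$g=\frac\gamma K,\qquad L=\frac\ell{\ln(1+\mu)},\qquad\epsilon=L^{-1/3},\qquad t_i=\lceil L+i\sqrt L\rceil,\qquad t_\pm=\lceil L\pm L^{3/4}\rceil.$$
Note that $\kappa^{-2}\le g$ and $\mu\le cg$. Let $\sigma_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\sigma_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and write $y\cdot\sigma=y_1\sigma_1+y_2\sigma_2$.

The ground truth is block diagonal, with the following blocks.

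- The *ladder* has basis $e_0,\dots,e_K$, and $M_\star e_j=jg\,e_j$.
- There are $2K$ two-dimensional *rotors*, indexed by $(b,k)\in\{1,2\}\times\{1,\dots,K\}$. On each, $M_\star=(1-\epsilon)I+\epsilon\sigma_1$.
- There are $4K$ one-dimensional *switches* $w_1,\dots,w_{4K}$. The eigenvalue $\lambda$ of $w_i$ solves $(1+\mu\lambda)^{t_i+\sqrt L/2}=1/\alpha$, so $\lambda=1-O(L^{-1/2})$.
- Of the remaining coordinates, $r_\star-9K$ have eigenvalue $\kappa^{-2}$ and the others have eigenvalue $0$.

This matrix has the required rank, norm and condition number.

Fix parameters $a\in[0,1]^K$. For $1\le j\le K$ and $b\in\{1,2\}$, let $i=i(j,b)=4(K-j)+b$. Let $P_{jb}$ equal $\mathsf h_{jk}\sigma_2$ on rotor $(b,k)$ for each $k$, and zero elsewhere. Put
$$S_{jb}=w_{i+2}w_{i+2}^T-w_iw_i^T,\qquad F_{jb}=\frac{a_jg}2\Big(-\sigma_1^{(j)}-(-1)^b\sigma_2^{(j)}+\frac{2}{K(K+1)}I_{\rm lad}\Big).$$
Here $\sigma^{(j)}$ acts on the ordered pair $(e_j,e_{j-1})$, and $I_{\rm lad}$ is the projector onto the ladder. Both $P_{jb}$ and $F_{jb}$ are orthogonal to $M_\star$. The measurement operator is
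$$\mathcal A=\mathrm{id}+\mathcal N,\qquad\mathcal N(Z)=\sum_{j,b}\Big(\epsilon\langle P_{jb},Z\rangle S_{jb}-\frac{\sqrt2}K\langle F_{jb},Z\rangle P_{jb}\Big).$$

The $P_{jb}$ are mutually orthogonal, with $\|P_{jb}\|_F^2=2K$. Each $e_j$ lies in at most two of the planes, so
$$\sum_{j,b}\langle F_{jb},Z\rangle^2\le Cg^2\|Z\|_F^2,\qquad\Big\|\sum_{j,b}x_{jb}F_{jb}\Big\|\le Cg\max|x_{jb}|.\tag{10}$$
Hence $\|\mathcal N\|\le Cg/\sqrt K+o(1)$, and $\mathcal A$ is a $\delta$-isometry with $\delta=C\gamma r_\star^{-3/2}$.

Taking adjoints gives
$$E_t=-\mathcal N(M_t)+\sum_{j,b}\big(\epsilon\chi_{jb}P_{jb}+\zeta_{jb}F_{jb}\big),\tag{11}$$
where
$$\chi_{jb}(t)=\langle S_{jb},\mathcal A(\Delta_t)\rangle,\qquad\zeta_{jb}(t)=-\frac{\sqrt2}K\langle P_{jb},\mathcal A(\Delta_t)\rangle.$$
Thus $M_t$ and $B_t$ remain block diagonal. On the ladder, $E_t=\sum\zeta_{jb}F_{jb}$.

All steps are regular, by induction with Lemma 6.2. Indeed, on the null coordinates other than $e_0$, the entries of $M_t$ never exceed $\alpha^2$. So $\|U_t\|\le3$ implies $\omega_t\le10$ and $\|E_t\|\le\delta\|\Delta_t\|_F\le C\delta\sqrt{r_\star}\le1$.

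### 8.2 The clock

Call a quantity *negligible* if it is $O(L^{-k})$ for every $k$. The next lemma says that the $\zeta_{jb}$ form a sequence of slow pulses. Its proof is in Appendix B.

**Lemma 8.1.** *The following statements hold uniformly in $a$.*

1. *For $t\le t_-$, the matrix $M_t$ and all $\zeta_{jb}(t)$ are negligible.*
2. *There are sequences $\bar\zeta_{jb}(t)\in[0,1]$, with increments $o(1)$, such that $|\zeta_{jb}(t)-\bar\zeta_{jb}(t)|\le C/K$ for all $t\ge0$. With $i=i(j,b)$, the sequence $\bar\zeta_{jb}$ vanishes outside $(t_i,t_{i+3})$ and equals $1$ on $[t_{i+1},t_{i+2}]$.*
3. *For $t\ge t_+$, we have $\zeta_{jb}(t)=O(\Gamma_t)$.*

### 8.3 Descending the ladder

**Lemma 8.2.** *For every $T\ge t_+$ there is $a\in[0,1]^K$ such that the orbit starting at $e_K$ is a multiple of $e_0$ at time $T$.*

*Proof.* We work on the ladder block. By (3), (10) and Lemma 8.1,
$$B_t=I+\mu(D_t+R_t),\qquad D_t=M_\star+\sum_{j,b}\bar\zeta_{jb}(t)F_{jb},\qquad\|R_t\|\le\frac{Cg}K+C\mu\le\frac g{100}.$$
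Put $s_j=t_{4(K-j)+1}$ for $0\le j\le K$. In *window* $j$, the interval $[s_j,s_{j-1}]$, the pair $(\bar\zeta_{j1},\bar\zeta_{j2})$ goes once around the boundary of the unit square, and all other $\bar\zeta$ vanish. Up to a multiple of the identity, $D_t$ then differs from $M_\star$ only on the plane $(e_j,e_{j-1})$. There it equals
$$(j-\tfrac12)gI+\tfrac g2\,y_t\cdot\sigma,\qquad y_t=(1,0)+a_j(-\bar\zeta_{j1}-\bar\zeta_{j2},\ \bar\zeta_{j1}-\bar\zeta_{j2}).$$
The point $y_t$ lies in the square with vertices $(\pm1,0),(0,\pm1)$. So both eigenvalues of this block lie in $[(j-1)g,jg]$.

Let $W_j=\operatorname{span}(e_j,\dots,e_K)$. It follows that Lemma 6.4 applies to $V_+=W_j$, with gap at least $g$, at every step outside window $j$.

**Choice of $a$.** For $1\le j\le K$, let $\mathcal D_j(a)$ be the determinant of the compression of $B_{T-1}\cdots B_0$ to $W_j$. It is continuous in $a$. If $a_j=0$, Lemma 6.4 applies in window $j$ as well, so $\mathcal D_j>0$.

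If $a_j=1$, then $y_t$ goes once around the boundary of its square. Thus $\|y_t\|\ge1/\sqrt2$, and its argument $\varphi_t$ moves from $0$ to $2\pi$ with increments $o(1)$. Extend $\varphi_t$ by constants outside the window, and let $O_t$ rotate the plane $(e_j,e_{j-1})$ by $\varphi_t/2$.

Then $O_t^TD_tO_t$ preserves $W_j$, with gap at least $g/\sqrt2$, at all times. Since $\|O_{t+1}-O_t\|=o(1)$ and $\mu$ is fixed, Lemma 6.4 applies to every $O_{t+1}^TB_tO_t$. Their product is $O_T^TB_{T-1}\cdots B_0$. On $W_j$, the matrix $O_T$ changes the sign of $e_j$ only. Hence $\mathcal D_j<0$.

The Poincaré–Miranda theorem [10] states that continuous functions $\mathcal D_1,\dots,\mathcal D_K$ on $[0,1]^K$ have a common zero if each $\mathcal D_j$ is positive on the face $a_j=0$ and negative on the face $a_j=1$. Fix such a zero.

**The resulting orbit.** For $0\le j\le K$, let $\mathcal L_j$ be the space of orbits with $v_0\in W_j$ and $v_T\in\operatorname{span}(e_0,\dots,e_j)$. Apply Lemma 6.4 forward to $W_j$ and backward to $W_{j+1}$. The vector $x=v_{s_j}$ of such an orbit then satisfies
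$$\|x_{<j}\|\le\tfrac12\|x_{\ge j}\|,\qquad\|x_{>j}\|\le\tfrac12\|x_{\le j}\|.$$
(For $j=0$ or $j=K$, one of these is trivial.) If $x_j=0$, they force $x=0$. Therefore $\dim\mathcal L_j\le1$.

The equation $\mathcal D_j=0$ provides a nonzero orbit in $\mathcal L_j\cap\mathcal L_{j-1}$. So all the $\mathcal L_j$ are the same line, and $\mathcal L_K=\mathcal L_0$ is the assertion. ∎

## 9 Proof of the main results

### 9.1 Proof of Theorem 3.3

Let $H^\circ=\mathcal A^*\mathcal A(M_\star)$. For each fixed $t$, as $\alpha\to0$,
$$B_t\to I+\mu H^\circ,\qquad U_t/\alpha\to(I+\mu H^\circ)^tU.\tag{12}$$

**Part 1.** If $U$ has rank $n$, apply case (i) of Theorem 7.2.

Otherwise $U$ is Gaussian. Since $\|H^\circ-M_\star\|\le3\delta\sqrt{r_\star}\le3c\kappa^{-2}$, the top $r_\star$ eigenvalues of $H^\circ$ are separated from the rest. By the Davis–Kahan theorem [11], their eigenspace makes an angle at most $Cc$ with $V_{r_\star}$. Almost surely, some $r_\star$-dimensional subspace of $\operatorname{ran}U$ projects onto this eigenspace, and its images under powers of $I+\mu H^\circ$ then converge to the eigenspace. By (12), case (ii) of Theorem 7.2 applies from a time that does not depend on $\alpha$.

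**Part 2.** Choose orthonormal vectors $f_0,\dots,f_{r_\star}\in\ker M_\star$. Put $J_k=f_0f_k^T+f_kf_0^T$ and
$$\mathcal A(Z)=Z+\frac\delta4\sum_{k=1}^{r_\star}\langle J_k,Z\rangle u_ku_k^T.$$
This is a $\delta$-isometry, because $\|\mathcal A-\mathrm{id}\|=\sqrt2\delta/4$. With $x_k=u_k^TM_tu_k$ and $b_k=\lambda_k-\frac\delta4\langle J_k,M_t\rangle$, we have
$$H_t=\sum_kb_ku_ku_k^T+\frac\delta4\sum_k\rho_kJ_k,\qquad\rho_k=b_k-x_k.$$

Let $T=\lfloor\alpha^{-1/8}\rfloor$. By Part 1, $\|\Delta_{\hat t}\|_F\le\alpha$. Since $\mathcal A$ is a $\delta$-isometry and $\omega_t\le\sqrt n\|\Delta_t\|_F$, Lemma 6.2 shows inductively that all later steps are regular, with $\|\Delta_t\|_F=O(\alpha)$. Together with Theorem 7.2, this gives $\sum_{t<T}\mu\|E_t\|\le\ell/10$. It also shows that Lemma 6.4 applies to $V_{r_\star}$ at all times.

*The coefficients $\rho_k$.* The projector $Q$ onto $\ker M_\star$ commutes with $H_t$, so
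$$QU_{t+1}=QU_t(I-\mu U_t^TU_t)+\mu QE_tQU_t.$$
Hence $\|QU_t\|=O(\alpha^{9/10})$ and $b_k=\lambda_k+O(\alpha)$ for $t\le T$.

The vector $y=U_t^Tu_k$ has $\|y\|^2=x_k$. It is updated to $(1+\mu(b_k-x_k))y-\mu Wy$, where $W=U_t^TU_t-yy^T$ satisfies $0\preceq W\preceq9I$. Therefore
$$x_k(t+1)\le\big(1+\mu(\bar b_k-x_k(t))\big)^2x_k(t),\qquad\bar b_k=\max_{t\le T}b_k.$$
The right side is increasing on $[0,\bar b_k]$ and fixes $\bar b_k$. So $x_k\le\bar b_k$, and $\rho_k\ge-O(\alpha)$ for all $t\le T$. The same inequality gives $x_k=O(\alpha^2e^{2\mu\bar b_kt})$. If $\lambda_k$ lies in shell $s$, it follows that
$$\rho_k\ge2^{-s-2}\quad\text{on}\quad I_s=\{t:2^{s-2}\ell\le\mu t<2^{s-1}\ell\}.\tag{13}$$

*Choice of an orbit.* Let $\mathcal F$ be the space of initial vectors of orbits with $v_T\in\ker M_\star$. These orbits lie in $\mathcal C^-_{r_\star}$ up to time $T$. Write $z_t=Qv_t/\alpha$. We claim that one of them satisfies $\|v_0\|=O(\alpha)$, $q_0(v_0)=O(1)$, and, at some time $t_0=O(1)$,
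$$f_0^Tz_{t_0}\ge1,\qquad f_k^Tz_{t_0}\ge0\quad(k\ge1).$$
If $U$ has rank $n$, take $z_0=f_0$. This is possible because $Q$ maps $\mathcal F$ bijectively onto $\ker M_\star$.

In the Gaussian case, note first that $\mathcal F\to\ker M_\star$ as $\alpha\to0$. Indeed, by (12), any limit vector stays in $\mathcal C^-_{r_\star}$ under all powers of $I+\mu H^\circ$. As $H^\circ$ preserves $V_{r_\star}$ and has its largest eigenvalues there, the $V_{r_\star}$-component of that vector must vanish.

On $\ker M_\star$, the matrix $H^\circ=\frac\delta4\sum\lambda_kJ_k$ has a simple top eigenvalue. Its eigenvector $z^*=f_0+\sum_k\lambda_kf_k/\|M_\star\|_F$ has positive $f$-coordinates. Since $r>r_\star$, almost surely $\operatorname{ran}U$ meets $\ker M_\star$ transversally, in a subspace containing some $z^\circ$ with $\langle z^\circ,z^*\rangle>0$. By transversality we can choose $v_0\in\mathcal F\cap\operatorname{ran}U$ with $v_0/\alpha\to z^\circ$. The claim now follows from (12) for a large fixed $t_0$.

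*Growth.* By (3) and the bound on $QU_t$,
$$z_{t+1}=\bar B_tz_t+O(\alpha^{9/10})\|z_t\|,\qquad\bar B_t=I+\frac{\mu\delta}4\sum_k\max\{\rho_k,0\}J_k.$$
Since $\|\bar B_t\|\le1+\mu\|E_t\|$, products of consecutive $\bar B_t$ have norm at most $\alpha^{-1/10}$. Hence $\|z_t\|=O(\alpha^{-1/10})$, and dropping the error terms changes $z_T$ by $O(T\alpha^{7/10})=o(1)$.

In the basis $(f_k)$, each $\bar B_t$ dominates $I$ entrywise. For $t\in I_s$, by (13), it dominates $I+\mu\delta2^{-s-4}\sum_{k\in\text{shell }s}J_k$. The $(f_0,f_0)$ entry of the $N$th power of this matrix is
$$\tfrac12\big((1+x)^N+(1-x)^N\big),\qquad x=\mu\delta2^{-s-4}\sqrt{k_s}.$$
The intervals $I_s$ are disjoint and have $2^{s-2}\ell/\mu+O(1)$ elements. Multiplying over the occupied shells gives $\|z_T\|\ge\alpha^{-c\delta\Lambda+o(1)}$.

Finally, (2) gives $q_T(v_T)=O(1)+O(T\alpha^{9/5})=O(1)$, and (5) completes the proof. ∎

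### 9.2 Proof of Theorem 3.4

Apply case (i) of Theorem 7.2, and note that $\theta\le\delta r_\star^{3/2}$. ∎

### 9.3 Proof of Theorem 3.5

Use the instance of Section 8, with $T=\lfloor\ell^{3/2}\rfloor$ and $a$ from Lemma 8.2. Consider the orbit with $v_0=\alpha e_K$, so that $q_0(v_0)=1$. Let $\beta=\alpha(1+\mu\gamma)^L$. This is a fixed positive power of $\alpha$, and $\beta\ge\alpha^{1-\gamma}$ by concavity of the logarithm.

For $t\le t_-$, Lemma 8.1 and (3) show that on the ladder $B_t$ equals $I+\mu M_\star$ up to a negligible error. Hence $\|v_t\|=(1+o(1))\alpha(1+\mu\gamma)^t$. Between $t_-$ and $t_+$, the norm changes by a factor $e^{O(L^{3/4})}$.

For $t_+\le t\le T$, the backward cone for $W_1$ gives $\|v_t\|\le2|e_0^Tv_t|$. By (4) and Lemma 8.1, $\|e_0^T(B_t-I)\|=O(\Gamma_t)$, and by (3) this norm is also at most $1/4$. So $\ln|e_0^Tv_t|$ changes by $O(\Gamma_t)$ per step. By (1), its total change is $O(\ell^{3/4})$.

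We conclude that $\|v_t\|=\beta\alpha^{o(1)}$ uniformly on $[t_-,T]$. Then (2) gives $q_T(v_T)\le2$. Since $v_T\in\ker M_\star$, inequality (5) yields
$$\min_{t\le T}\|\Delta_t\|_F\ge\beta^2\alpha^{o(1)}\ge\alpha^{2-2\gamma+o(1)}.\qquad∎$$

### 9.4 Proof of Corollary 3.6

At most $m=\min\{r_\star,\lfloor\log_2\kappa^2\rfloor+1\}$ shells are occupied, so $\Lambda\le\sqrt{r_\star m}$. Spreading the eigenvalues evenly over $m$ shells, including the first and the last, attains this bound up to a constant. The first case follows from the uniform bound in Theorem 7.2 and Part 2 of Theorem 3.3.

The second case follows from Theorem 7.2 and from Theorem 3.5 with $\gamma=\delta r_\star^{3/2}/C$. For the last assertion, letting $\gamma\uparrow1$ gives $p\le0$, and the bounded error at $t=0$ gives $p\ge0$. ∎

## 10 Conclusion

For $\delta\lesssim r_\star^{-3/2}$, the exponent $21/16$ of [1] can be raised to $2$ minus a loss that is linear in $\delta$. We have determined this loss up to constants on both sides of the transition at $\kappa^2\approx1/(\delta\sqrt{r_\star})$. At full width, $r_\star^{-3/2}$ is the optimal order of an isometry constant that guarantees error polynomial in $\alpha$, in logarithmic time, for all condition numbers.

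Three questions are not settled here. We do not know whether a loss of order $\delta r_\star^{3/2}$ can occur for an instance independent of $\alpha$. We do not know whether Theorem 3.4 extends to widths below $n$. Finally, we have not determined the exponent when $r_\star^{-3/2}\ll\delta\ll\kappa^{-2}r_\star^{-1/2}$.

## A Proofs of the basic estimates

We drop the index $t$. Split $U_t=U'+U''$ along its singular value decomposition, with $U'$ carrying the top $r_\star$ singular values. Write $M=M'+M''$ accordingly, so that $\operatorname{tr}M''=\omega$.

### A.1 Proof of Lemma 6.1

We have $\Delta=(M_\star-M')-M''$. The first term has rank at most $2r_\star$. The second is a sum of rank-one matrices whose norms add up to $\omega$. Applying the RIP to each term proves the first claim.

By polarization, $|\langle(\mathcal A^*\mathcal A-\mathrm{id})Z,W\rangle|\le\delta\|Z\|_F\|W\|_F$ for symmetric $Z,W$ whose ranks add up to at most $2r_\star+1$. If both have rank at most $2r_\star$, splitting each into two orthogonal pieces of rank at most $r_\star$ gives the same bound with $2\delta$. Hence
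$$|\langle E,W\rangle|\le3\delta(\|\Delta\|_F+\omega)\|W\|_F$$
for symmetric $W$ of rank at most $2r_\star$. Take $W=vv^T$, or the symmetric part of $EP$. ∎

### A.2 Proof of Lemma 6.2

We have $\|H\|\le2$, and $x\mapsto x(1-\mu x^2)$ is increasing on $[0,3]$. So $\|U_{t+1}\|\le3(1-9\mu)+6\mu\le3$.

Let $D=M_{t+1}-M=\mu(GM+MG)+\mu^2GMG$. Then
$$\phi_{t+1}^2=\phi^2-2\langle G,D\rangle+\|\mathcal A(D)\|^2,$$
and $\langle G,D\rangle\ge(2-11\mu)\mu\Gamma^2$ because $\|G\|\le11$. The part of $D$ coming from $M'$ has rank at most $2r_\star$ and Frobenius norm at most $C\mu\Gamma$. The part coming from $M''$ has nuclear norm at most $C\mu\Gamma\sqrt\omega$. Thus $\|\mathcal A(D)\|\le C\mu\Gamma$, which proves the descent inequality. Summing it and applying Cauchy–Schwarz gives (1). ∎

### A.3 Proof of Lemma 6.3

Both factors of $B$ are positive definite, so $B$ is invertible. We have $U_{t+1}=B\tilde U$ with $\tilde U=(I+2\mu M)^{-1/2}U_t$. This matrix has the same range as $U_t$, and on that range $(\tilde U\tilde U^T)^{-1}=M^{-1}+2\mu I$. This proves (2).

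Write $(I+2\mu M)^{1/2}=I+\mu M+\mu^2M^2\Xi'$, where $\|\Xi'\|\le1/2$. Multiplying by $I+\mu G$ and using $M^2=HM-GM$ gives (3), with $\Xi=I+\mu M\Xi'-\Xi'$. Since $\|GM\|\le3\Gamma$, inequality (4) follows.

If $v\in\ker M_\star$ and $U_T\xi=v$, then
$$\|v\|^4\le\|\xi\|^2\,v^TM_Tv\le\|\xi\|^2\|\Delta_T\|_F\|v\|^2.$$
Since $\phi$ is nonincreasing and $\mathcal A$ is a $\delta$-isometry, $\|\Delta_t\|_F\ge\frac12\|\Delta_T\|_F$ for $t\le T$. This proves (5). ∎

### A.4 Proof of Lemma 6.4

The assumptions give $\mu\|D+R\|<1$, so $B$ is invertible. Let $d$ be the gap and $\beta=1+\mu\lambda_{\max}(D|_{V_-})>0$. Write $x=\|v_+\|$ and $y=\|v_-\|$, and let $x',y'$ be the same quantities for $Bv$. Then
$$x'\ge(\beta+\mu d)x-\mu\|R\|(x+y),\qquad y'\le\beta y+\mu\|R\|(x+y).$$
If $y\le kx$ with $k\in\{\frac12,2\}$, it follows that
$$kx'-y'\ge\beta(kx-y)+\mu x\big(kd-(1+k)^2\|R\|\big)\ge\beta(kx-y).$$
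So $B$ preserves $\mathcal C^+$ and the complement $\{y<2x\}$ of $\mathcal C^-$.

A product of such matrices maps $V_+$ injectively into $\mathcal C^+$, so its compression to $V_+$ is nonsingular. This remains true as all the perturbations $R$ are scaled down to zero, and at zero the determinant is positive. ∎

### A.5 Proof of Lemma 7.1

Let $P$ be the spectral projector of $M$ for eigenvalues above $\tau=\kappa^{-2}/400$, and let $Q=I-P$. On the given subspace, $\|Qv\|^2\le\tau q(v)\le\|v\|^2/100$. Together with $\omega<\tau$, this gives $j\le\operatorname{rank}P\le r_\star$.

Each $u\in V_j$ is the projection of a vector $v$ in the given subspace, with $\|v-u\|\le\|u\|/2$. Hence $\|Qu\|\le0.65\|u\|$, and so $\|Qu\|\le\|Pu\|$.

Let $Z$ be the part of $M_\star$ on $V_j$, and put $h=\|M_\star-Z\|_F$. The columns of $ZQ$ lie in $V_j$, and $PMQ=0$. Therefore
$$\|QZQ\|_F\le\|PZQ\|_F\le\|\Delta P\|_F+h.$$
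Also $\|QMQ\|_F\le\omega+\tau\sqrt{r_\star-j}\le\omega+h$. It follows that
$$\|\Delta\|_F\le2\|\Delta P\|_F+\|Q\Delta Q\|_F\le3\|\Delta P\|_F+3h+\omega.$$
By Lemma 6.1,
$$\|\Delta P\|_F\le\|GP\|_F+\|EP\|_F\le20\kappa\Gamma+3\delta(\|\Delta\|_F+\omega).$$
Absorb the term $9\delta\|\Delta\|_F$ on the left, and apply Lemma 6.1 once more. ∎

## B Proof of Lemma 8.1

Let $M_t^{\rm lad}$ denote the ladder block of $M_t$. The definitions give
$$\chi_{jb}=\langle S_{jb},\Delta_t\rangle+O(\epsilon),\qquad\zeta_{jb}=\frac{\sqrt2}K\langle P_{jb},M_t\rangle+O(\|M_t^{\rm lad}\|).\tag{14}$$

**Step 1: the initial phase.** As long as $\|M_t\|\le\epsilon$, (11) and (14) give $\|G_t\|\le1+O(\epsilon)$. By induction, $\|U_t\|\le(1+\mu)^{t-L}e^{O(L^{2/3})}$ for $t\le t_-$. This is negligible, which proves the first statement.

In this phase $G_t$ equals, up to a negligible error, the constant matrix $M_\star+\epsilon\sum\langle S_{jb},M_\star\rangle P_{jb}$. The second term is $O(\epsilon L^{-1/2})$ and acts only on the rotors. This has two consequences.

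First, since $\gamma<1$, the block $M^{\rm lad}_{t_-}$ is bounded by a positive power of $\alpha$. It grows by at most $e^{O(L^{3/4})}$ until $t_+$, so it remains negligible until then.

Second, on each rotor and switch, the eigenvalues of $M_{t_-}$ are
$$\alpha^2(1+\mu\lambda)^{2t_-}e^{O(L^{1/6})},\tag{15}$$
where $\lambda$ runs through the eigenvalues of $M_\star$ on that block. For a rotor, this follows by computing the norm and the determinant of the product of the factors $I+\mu G_t$.

**Step 2: onset times.** Until $t_+$, (11) gives $H_t=I+O(\epsilon)$ on the rotors and switches. There $I+\mu G_t=(I+O(\epsilon))(I+\mu(I-M_t))$. The function $\psi(x)=(1+\mu(1-x))^2x$ is increasing on $[0,9]$. So each ordered eigenvalue of each such block obeys
$$x_{t+1}=\psi(x_t)(1+O(\epsilon)).\tag{16}$$
While $x_t\le\epsilon$, its logarithm increases by $2\ln(1+\mu)+O(\epsilon)$ per step. Call the first time at which it exceeds $\epsilon$ its *onset*. We have $\psi(x)/x\ge1+2\mu(1-x)$ on $(0,1)$, as well as $\psi(1)=1$ and $\psi'(1)=1-2\mu$. Hence $x_t=1+O(\epsilon)$ from $O(\ln L)$ steps after the onset onward.

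By (15), the onset is at $\ell/\ln(1+\mu\lambda)+O(\epsilon L^{3/4})$, and $\epsilon L^{3/4}=o(\sqrt L)$. So switch $i$ has its onset at $t_i+(\frac12+o(1))\sqrt L$. The two onsets of a rotor are at $L+o(\sqrt L)$ and $L+\Theta(L^{2/3})$. Each rotor is therefore within $O(\epsilon)$ of a rank-one projector throughout $[t_1,t_{4K+1}]$, and equals $I+O(\epsilon)$ at time $t_+$.

By (14), $\chi_{jb}=1+o(1)$ between the onsets of switches $i(j,b)$ and $i(j,b)+2$, and $\chi_{jb}=o(1)$ otherwise. The only exceptions are $O(\ln L)$ steps, at which $\chi_{jb}=O(1)$.

**Step 3: rotor angles.** On rotor $(b,k)$, for $t\le t_+$, write $M_t=mI+z\cdot\sigma$ and $H_t=(1-\epsilon)I+y\cdot\sigma$. Up to a negligible error, $y=\epsilon(1,\chi)$ with $\chi=\sum_j\mathsf h_{jk}\chi_{jb}$.

Put $\beta=1+\mu(1-\epsilon-m)$ and $x=\mu(y-z)$, so that $I+\mu G_t=\beta I+x\cdot\sigma$. Multiplying out, the new value of $z$ is
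$$z'=A_1z+A_2y,\qquad A_2=2\mu(\beta m+\langle x,z\rangle),\qquad A_1=\beta^2-\|x\|^2-A_2.$$
Both coefficients are positive, because $\|z\|\le m\le9$ and $\mu$ is small. Thus $z$ cannot leave a convex cone that contains $y$. Initially $z=0$, so the argument $\vartheta$ of $z$ is $o(1)$ until $t_1$.

On $[t_1,t_{4K+1}]$ we have $m=\frac12+o(1)$ and $\|z\|=\frac12+o(1)$. This gives $A_1=1+o(1)$ and $A_2=\mu+o(1)$, and hence
$$\vartheta_{t+1}=\vartheta_t+2\mu\epsilon\big(\chi\cos\vartheta_t-\sin\vartheta_t+o(1)\big).\tag{17}$$
The exceptional steps change $\vartheta$ by $O(\epsilon\ln L)=o(1)$ in total. At all other steps, $\chi$ is within $o(1)$ of $\mathsf h_{jk}$ during pulse $(j,b)$, and within $o(1)$ of $0$ between pulses.

For $\chi\in\{0,\pm1\}$, the function $\chi\cos\vartheta-\sin\vartheta$ vanishes at $\arctan\chi$. Its derivative is at most $-1/2$ within distance $\pi/3$ of that point. There (17) contracts by a factor $1-\mu\epsilon$ per step, so its errors of size $o(\epsilon)$ add up to $o(1)$. Each relaxation starts at distance $\pi/4+o(1)$ from its equilibrium. Since $\epsilon\sqrt L\to\infty$, it is complete up to $o(1)$ by the next $t_i$.

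The recursion without errors is odd in $(\vartheta,\chi)$. Hence on $[t_i,t_{i+3}]$, with $i=i(j,b)$, rotor $(b,k)$ has angle $\mathsf h_{jk}\bar\vartheta_{jb}(t)+o(1)$, for a profile $\bar\vartheta_{jb}$ that does not depend on $k$. The profile takes values in $[0,\pi/4]$ and has increments $o(1)$. After a change of size $o(1)$, it equals $\pi/4$ on $[t_{i+1},t_{i+2}]$ and vanishes outside $(t_i,t_{i+3})$. Between these intervals the angle is $o(1)$. The cone argument keeps it $o(1)$ from $t_{4K+1}$ to $t_+$.

By (14) and the orthogonality of the Hadamard rows,
$$\zeta_{jb}(t)=\bar\zeta_{jb}(t)+o(1)\quad(t\le t_+),\qquad\bar\zeta_{jb}:=\sqrt2\sin\bar\vartheta_{jb}.$$

**Step 4: after $t_+$.** On the switches, $E_t=O(\epsilon)$ at all times, so their entries stay at $1+O(\epsilon)$. Since $|\langle F_{jb},M_t\rangle|\le Cg\le C/K$, both $\mathcal N(M_t)$ and $H_t-I$ have norm at most $C/K$ on each rotor.

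Thus (16) holds on the rotors with $O(\epsilon)$ replaced by a term of size at most $C\mu/K$. For a suitable absolute constant $C'$ and $K$ large, the interval $|x-1|\le C'/K$ is invariant under this recursion. Hence $\mathcal A(\Delta_t)=\Delta_t-\mathcal N(M_t)$ has norm at most $C/K$ on each rotor, and $|\zeta_{jb}|\le C/K$. This completes the proof of the second statement.

Finally, $M_t\succeq I/2$ on the rotors and switches, so $G_t=O(\Gamma_t)$ on those blocks. On the switches, $\mathcal A(\Delta_t)=G_t$, which gives $\chi_{jb}=O(\Gamma_t)$. On the rotors,
$$\mathcal A(\Delta_t)=G_t-\epsilon\sum_{j,b}\chi_{jb}P_{jb}=O(\Gamma_t).$$
This proves the third statement. ∎
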